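# A Short Proof of the Regret Bounds for Online Convex Optimization Over Erdős–Rényi Random Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

This work gives a short proof of the regret bounds of Lei, Yi, Hong, Chen and Shi for distributed online gradient descent over Erdős–Rényi networks. Disagreement is measured by the Euclidean norm of the list of distances between pairs of nodes. Projection cannot increase this quantity, and random averaging contracts it in expectation, so the network analysis reduces to one scalar inequality. A single lemma then yields all six theorems, covering convex and strongly convex losses under full, one-point and two-points feedback. The algorithms, assumptions and parameters are unchanged, and every constant is at least as good as the original.

## 1 Introduction

In online convex optimization, a learner repeatedly chooses a point and only afterwards learns the convex loss that it must pay. Its regret is its total loss minus that of the best fixed point. Over $T$ rounds, projected gradient descent has regret $\mathcal O(\sqrt T)$ for convex losses and $\mathcal O(\ln T)$ for strongly convex losses ([2, 3]). Both facts follow from a telescoping sum.

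When the losses are spread over a network, one must also show that the nodes stay close to each other. Lei et al. [1] did this for networks with random links by expanding each decision over the whole history of the network. We show that it suffices to examine one round.

### 1.1 The Framework

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected undirected graph on $\mathcal V=\{1,\dots,N\}$, with $N\ge2$. In round $t$, each edge is kept with probability $p\in(0,1)$, independently of the other edges and of all earlier events. Let $\mathbf L_t$ be the Laplacian of the resulting graph.

Decisions lie in a closed convex set $\mathcal K\subseteq\mathbb R^d$, and every node starts at $\mathbf 0\in\mathcal K$. In round $t$, node $i$ chooses $\mathbf x_{i,t}$ and receives feedback on its own loss $f_{i,t}$. The losses form an arbitrary fixed sequence. With $\mathbf x^*$ a minimizer of $\sum_{t,i}f_{i,t}$ over $\mathcal K$, the regret of node $j$ is

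$$\mathsf{Reg}(j,T)=\sum_{t=1}^T\sum_{i=1}^N\big(f_{i,t}(\mathbf x_{j,t})-f_{i,t}(\mathbf x^*)\big).$$

The nodes average with the matrix $\mathbf A_t=\mathbf I-a\mathbf L_t$, where $0<a\le 1/(1+\max_i\deg_{\mathcal G}i)$. This matrix is symmetric and doubly stochastic, so its operator norm is $1$. Its diagonal entries are at least $a$.

The stochastic positive semidefinite matrix $\mathbb E[\mathbf A_t^2]$ therefore has an entry of at least $pa^2$ on every edge of $\mathcal G$. By connectivity and the Perron–Frobenius theorem, its eigenvalue $1$ is simple. As in [1], let $\rho^2<1$ be its next largest eigenvalue. Thus

$$\mathbb E\|\mathbf A_t\mathbf v\|^2\le\rho^2\|\mathbf v\|^2\qquad\text{for every fixed }\mathbf v\perp\mathbf 1. \tag{1}$$

The three algorithms of [1] have a common form. Let $\mathbf X_t,\mathbf G_t\in\mathbb R^{N\times d}$ have as rows the decisions $\mathbf x_{i,t}$ and the gradients, or gradient estimates, $\mathbf g_{i,t}$. Then

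$$\mathbf X_1=\mathbf 0,\qquad \mathbf Y_t=\mathbf X_t-\eta_t\mathbf G_t,\qquad \mathbf X_{t+1}=\Pi_{\mathcal C}(\mathbf A_t\mathbf Y_t), \tag{2}$$

where $\Pi_{\mathcal C}$ projects each row onto a closed convex set $\mathcal C$. The matrix $\mathbf A_t$ is independent of $\mathbf Y_t$.

### 1.2 Main Results

**Method:** Let $s_t$ be the expectation of $\big(\sum_{i<k}\|\mathbf x_{i,t}-\mathbf x_{k,t}\|^2\big)^{1/2}$. If $\|\mathbf g_{i,t}\|\le G$, one round of (2) gives

$$s_{t+1}\le\rho\,(s_t+\eta_tNG).$$

Summing this over $t$ completes the network analysis. It replaces Lemmas 2 and 3 of [1] and the double sum that follows them. Products of random matrices, projection residuals and the trajectory of the network average are not needed.

**Regret Bounds:** Throughout, put

$$\kappa=\frac{\rho\sqrt N}{1-\rho},\qquad \kappa_0=\frac{\rho(1+\sqrt N)}{1-\rho},\qquad \Lambda=1+\ln T.$$

Theorems 1–6 are numbered as in [1]. Since $\kappa\le\kappa_0$, each implies its counterpart there, as Table 1 shows.

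| Theorem | Bound in [1] | Bound proved here |
|---|---|---|
| 1 | $ND_1G_f(\frac32+6\kappa_0)\sqrt T$ | $ND_1G_f(\frac32+2\kappa)\sqrt T$ |
| 2 | $\frac{NG_f^2}{2\alpha}(1+6\kappa_0)\Lambda$ | $\frac{NG_f^2}{2\alpha}(1+2\kappa)\Lambda$ |
| 3, 4 | (4) and (6) below | (3) and (5), which imply them |
| 5 | $NL_f(3+\frac Rr+3dR+12dR\kappa_0)\sqrt T$ | $NL_f(2+\frac Rr+3dR+4R\kappa)\sqrt T$ |
| 6 | $\frac{NdL_f^2}{2\alpha}(d+6d\kappa_0)\Lambda+NL_f(3+\frac Rr)\ln T$ | $\frac{NdL_f^2}{2\alpha}(d+2\kappa)\Lambda+NL_f(2+\frac Rr)\ln T$ |

Table 1: Bounds on the expected regret of each node. The problem constants are defined in Sections 2 and 3.

### 1.3 Related Work

The telescoping argument is due to [2, 3]. Its version summed over the nodes is standard and appears in [1, Lemma 1]. The gradient estimators and the reduction from bandit feedback to smoothed losses come from [4, 5]. Inequality (1) is the usual mean-square estimate for randomized gossip [6]. We use all of these ideas unchanged.

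The customary disagreement analysis treats projection as an additive error in a linear system, which is then solved using products of averaging matrices. This approach appears in [7], in the online setting in [8], and in [1]. The recent monograph [9, Section 2.3] also uses it for projected descent (its Section 8.3, on random networks, was not available to us for comparison). The work [10] recovers the order of Theorem 1 for a follow-the-regularized-leader algorithm, using matrix products and an auxiliary centralized learner. Better rates on fixed graphs are obtained in [11] by a different algorithm with accelerated gossip.

The closest arguments are one-step estimates for the variance of the decisions. Choi and Kim [12, Proposition 3.1] avoid projection errors by using nonexpansiveness. For smooth offline problems on a fixed graph, they obtain a recursion that couples the variance to the optimization error. Sahinoglu and Shahrampour [13] use variance contraction for online optimization on manifolds, with a fixed graph, a constant step size and regret averaged over the nodes.

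Our measure of disagreement is a multiple of the standard deviation, so the one-step principle belongs to this earlier literature. What we add is its use in unsquared, pairwise form. The pairwise form makes both the projection step and the passage to an individual node immediate. Leaving the quantity unsquared gives a closed linear recursion that can be summed for random graphs and arbitrary step sizes. It also keeps the factor $\rho$ in the numerator, which the statements of [1] require.

## 2 Full Information Feedback

We begin with the case in which each node can evaluate the gradient of its own loss.

**Assumption 1.** *The set $\mathcal K$ has diameter at most $D_1$.*

**Assumption 2.** *Every $f_{i,t}$ is convex, and $\|\nabla f_{i,t}\|\le G_f$ on $\mathcal K$.*

**Assumption 3.** *Every $f_{i,t}$ is $\alpha$-strongly convex on $\mathcal K$, with $\alpha>0$.*

**Algorithm 1.** Run (2) with $\mathcal C=\mathcal K$ and $\mathbf g_{i,t}=\nabla f_{i,t}(\mathbf x_{i,t})$.

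**Theorem 1** (Convex losses). *Under Assumptions 1 and 2, Algorithm 1 with $\eta_t=D_1/(G_f\sqrt t)$ satisfies, at every node $j$,*

$$\mathbb E[\mathsf{Reg}(j,T)]\le ND_1G_f\Big(\frac32+2\kappa\Big)\sqrt T.$$

**Theorem 2** (Strongly convex losses). *Under Assumptions 1–3, Algorithm 1 with $\eta_t=1/(\alpha t)$ satisfies, at every node $j$,*

$$\mathbb E[\mathsf{Reg}(j,T)]\le\frac{NG_f^2}{2\alpha}(1+2\kappa)\Lambda.$$

The proofs, in Appendix A, use two properties of the map $\mathbf Y\mapsto\Pi_{\mathcal C}(\mathbf A_t\mathbf Y)$. It contracts the pairwise disagreement by the factor $\rho$ in expectation. It also never increases the distance to a state in which all nodes hold the same feasible point.

For the classical Erdős–Rényi model, take $\mathcal G$ complete and $a=1/N$. Then $0\preceq\mathbf A_t\preceq\mathbf I$, so $\mathbb E[\mathbf A_t^2]\preceq\mathbb E[\mathbf A_t]$, and the latter acts as $1-p$ on $\mathbf 1^\perp$. Hence $\rho^2\le1-p$ and $\kappa_0\le2\kappa\le4\sqrt N/p$. Substituting this into Theorems 1–6 gives all the regret rates in [1, Table 1].

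## 3 One-point Bandit Feedback

Each node now observes one value of its loss per round. Let $\mathcal B$ be the closed unit ball of $\mathbb R^d$.

**Assumption 4.** *There are $r,R>0$ with $r\mathcal B\subseteq\mathcal K\subseteq R\mathcal B$.*

**Assumption 5.** *Every $f_{i,t}$ is convex and $L_f$-Lipschitz on $\mathcal K$.*

Let $C$ bound all $|f_{i,t}|$ on $\mathcal K$. As in [1], the bandit algorithms take parameters $\delta>0$ and $\xi=\delta/r\in(0,1)$. They draw fresh independent directions $\mathbf u_{i,t}$ uniformly from the unit sphere.

**Algorithm 2.** Run (2) with $\mathcal C=(1-\xi)\mathcal K$ and $\mathbf g_{i,t}=\frac d\delta f_{i,t}(\mathbf x_{i,t}+\delta\mathbf u_{i,t})\mathbf u_{i,t}$.

The tuning constants of [1] are

$$c_1=3dRC(1+4\kappa_0),\qquad c_2=2(L_f+C/r),\qquad c_3=\frac{d^2C^2}{2\alpha}(1+6\kappa_0).$$

**Theorem 3** (Convex losses). *Under Assumptions 4 and 5, Algorithm 2 with $\eta_t=2\delta R/(dC\sqrt t)$ satisfies, at every node $j$,*

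$$\mathbb E[\mathsf{Reg}(j,T)]\le N\Big(\frac{dRC(3+4\kappa)\sqrt T}{\delta}+c_2\delta T\Big). \tag{3}$$

*In particular, for $\delta=(c_1/c_2)^{1/2}T^{-1/4}$,*

$$\mathbb E[\mathsf{Reg}(j,T)]\le2NT^{3/4}\sqrt{6dRC(1+4\kappa_0)(L_f+C/r)}. \tag{4}$$

**Theorem 4** (Strongly convex losses). *Under Assumptions 3–5, Algorithm 2 with $\eta_t=1/(\alpha t)$ satisfies, at every node $j$,*

$$\mathbb E[\mathsf{Reg}(j,T)]\le N\Big(\frac{d^2C^2(1+2\kappa)\Lambda}{2\alpha\delta^2}+c_2\delta T\Big). \tag{5}$$

*In particular, for $\delta=\big(2c_3\Lambda/(c_2T)\big)^{1/3}$,*

$$\mathbb E[\mathsf{Reg}(j,T)]\le3N\Big(\frac{d^2C^2(L_f+C/r)^2(1+6\kappa_0)}{2\alpha}\,T^2\Lambda\Big)^{1/3}. \tag{6}$$

## 4 Two-points Bandit Feedback

With two loss values per round, a node can use a symmetric difference.

**Algorithm 3.** Run (2) with $\mathcal C=(1-\xi)\mathcal K$ and

$$\mathbf g_{i,t}=\frac d{2\delta}\big(f_{i,t}(\mathbf x_{i,t}+\delta\mathbf u_{i,t})-f_{i,t}(\mathbf x_{i,t}-\delta\mathbf u_{i,t})\big)\mathbf u_{i,t}.$$

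Regret is now charged at the query points:

$$\mathcal R_2(j,T)=\sum_{t=1}^T\sum_{i=1}^N\Big(\frac{f_{i,t}(\mathbf x_{j,t}+\delta\mathbf u_{j,t})+f_{i,t}(\mathbf x_{j,t}-\delta\mathbf u_{j,t})}2-f_{i,t}(\mathbf x^*)\Big).$$

**Theorem 5** (Convex losses). *Under Assumptions 4 and 5, Algorithm 3 with $\eta_t=2R/(dL_f\sqrt t)$ and $\delta=1/\sqrt T$ satisfies, at every node $j$,*

$$\mathbb E[\mathcal R_2(j,T)]\le NL_f\Big(2+\frac Rr+3dR+4R\kappa\Big)\sqrt T.$$

**Theorem 6** (Strongly convex losses). *Under Assumptions 3–5, Algorithm 3 with $\eta_t=1/(\alpha t)$ and $\delta=(\ln T)/T$ satisfies, at every node $j$,*

$$\mathbb E[\mathcal R_2(j,T)]\le\frac{NdL_f^2}{2\alpha}(d+2\kappa)\Lambda+NL_f\Big(2+\frac Rr\Big)\ln T.$$

In both bounds, the network term has one factor of $d$ fewer than in [1].

## 5 Conclusions

The six regret bounds of [1] follow from the centralized telescoping argument and one inequality for pairwise distances. The proof uses the network only through independence, double stochasticity and (1), so it applies to any random averaging scheme with these properties. Appendix D, which is not needed for the six theorems, shows that changing the exponent in the pairwise norm also replaces $\sqrt N$ by $\mathcal O(\ln N)$ in the network term.

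---

# Supplementary Material

## A Proofs of Section 2

Matrices carry the Frobenius norm and inner product. Sums over $t$ run from $1$ to $T$.

### A.1 Preliminary Lemma

**Lemma 1.** *Consider (2), where $\mathcal C\ni\mathbf 0$ has diameter at most $D$ and $\|\mathbf g_{i,t}\|\le G$. Let $\mathbf z\in\mathcal C$ and $\alpha\ge0$, and let $h_{i,t}$ be $\ell$-Lipschitz functions on $\mathcal C$ such that*

$$\mathbb E\big[h_{i,t}(\mathbf x_{i,t})-h_{i,t}(\mathbf z)\big]\le\mathbb E\Big[\langle\mathbf g_{i,t},\mathbf x_{i,t}-\mathbf z\rangle-\frac\alpha2\|\mathbf x_{i,t}-\mathbf z\|^2\Big]. \tag{A.1}$$

*For a node $j$, put $H_j=\mathbb E\sum_{t,i}\big(h_{i,t}(\mathbf x_{j,t})-h_{i,t}(\mathbf z)\big)$.*

*(i) If $\alpha=0$ and $\eta_t=D/(G\sqrt t)$, then $H_j\le ND(\frac32G+2\kappa\ell)\sqrt T$.*

*(ii) If $\alpha>0$ and $\eta_t=1/(\alpha t)$, then $H_j\le\frac{NG}{2\alpha}(G+2\kappa\ell)\Lambda$.*

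**Proof.** *Step 1: distances between nodes.* Let $\mathbf P=\mathbf I-\mathbf 1\mathbf 1^\top/N$. For a matrix $\mathbf X$ with rows $\mathbf x_i$, define the seminorm

$$S(\mathbf X)=\Big(\sum_{i<k}\|\mathbf x_i-\mathbf x_k\|^2\Big)^{1/2}=\sqrt N\,\|\mathbf P\mathbf X\|.$$

The two expressions agree because both square to $N\sum_i\|\mathbf x_i\|^2-\|\sum_i\mathbf x_i\|^2$. With $s_t=\mathbb E\,S(\mathbf X_t)$, we have

$$s_{t+1}\overset{(a)}\le\mathbb E\,S(\mathbf A_t\mathbf Y_t)\overset{(b)}\le\rho\,\mathbb E\,S(\mathbf Y_t)\overset{(c)}\le\rho\,(s_t+\eta_tNG). \tag{A.2}$$

Here (a) holds because projection increases no pairwise distance. For (b), note that $\mathbf P\mathbf A_t=\mathbf A_t\mathbf P$, condition on $\mathbf Y_t$, apply (1) to the columns of $\mathbf P\mathbf Y_t$, and use Jensen's inequality. Finally, (c) is the triangle inequality with $S(\mathbf G_t)\le\sqrt N\|\mathbf G_t\|\le NG$.

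Since $s_1=0\le s_{T+1}$, summing (A.2) gives $(1-\rho)\sum_ts_t\le\rho NG\sum_t\eta_t$. The pairs containing $j$ are among those in $S$, so Cauchy–Schwarz yields

$$\mathbb E\sum_{t,i}\|\mathbf x_{j,t}-\mathbf x_{i,t}\|\le\sqrt N\sum_ts_t\le\kappa NG\sum_t\eta_t. \tag{A.3}$$

*Step 2: distance to $\mathbf z$.* Let $\mathbf Z$ have all rows equal to $\mathbf z$, and put $\Delta_t=\|\mathbf X_t-\mathbf Z\|^2\le ND^2$. Both $\mathbf A_t$ and $\Pi_{\mathcal C}$ are nonexpansive and fix $\mathbf Z$. Hence

$$\Delta_{t+1}\le\|\mathbf Y_t-\mathbf Z\|^2\le\Delta_t-2\eta_t\langle\mathbf G_t,\mathbf X_t-\mathbf Z\rangle+\eta_t^2NG^2.$$

Divide by $2\eta_t$ and sum, with the convention $1/\eta_0=0$:

$$\sum_t\Big(\langle\mathbf G_t,\mathbf X_t-\mathbf Z\rangle-\frac\alpha2\Delta_t\Big)\le\sum_t\Big(\frac1{\eta_t}-\frac1{\eta_{t-1}}-\alpha\Big)\frac{\Delta_t}2+\frac{NG^2}2\sum_t\eta_t. \tag{A.4}$$

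In both cases the coefficients of $\Delta_t$ on the right are nonnegative, so we may replace $\Delta_t$ by $ND^2$ and telescope. Since $h_{i,t}(\mathbf x_{j,t})\le h_{i,t}(\mathbf x_{i,t})+\ell\|\mathbf x_{j,t}-\mathbf x_{i,t}\|$, inequalities (A.1), (A.3) and (A.4) give

$$H_j\le\frac{ND^2}2\Big(\frac1{\eta_T}-\alpha T\Big)+NG\Big(\frac G2+\kappa\ell\Big)\sum_t\eta_t.$$

Now (i) follows from $\sum_tt^{-1/2}\le2\sqrt T$, and (ii) from $\sum_tt^{-1}\le\Lambda$. $\square$

### A.2 Proofs of Theorems 1 and 2

Apply Lemma 1 with $h_{i,t}=f_{i,t}$, $\mathbf z=\mathbf x^*$, $D=D_1$ and $G=\ell=G_f$. Condition (A.1) is the first-order inequality for convex or $\alpha$-strongly convex functions. Part (i) is Theorem 1, and part (ii) is Theorem 2. $\square$

**Remark 1.** This argument also repairs an index slip in the proof of [1, Lemma 3]. There, the projection residual of round $s$ is multiplied by $\mathbf A_t\cdots\mathbf A_s$. The residual arises after $\mathbf A_s$ has acted, so the product should be $\mathbf A_t\cdots\mathbf A_{s+1}$. With that correction, the calculation in [1] gives $(2+\rho)/(1-\rho)$ in place of the stated $3\rho/(1-\rho)$. The proof above shows that the stated theorems are nevertheless true.

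## B Proofs of Section 3

We use the following consequence of the divergence theorem, from [4]. Let $f:\mathbb R^d\to\mathbb R$ be Lipschitz, let $\mathbf v$ be uniform in $\mathcal B$, and let $\mathbf u$ be uniform on the unit sphere. Then $\hat f(\mathbf x)=\mathbb E f(\mathbf x+\delta\mathbf v)$ is differentiable, and

$$\nabla\hat f(\mathbf x)=\frac d\delta\,\mathbb E\big[f(\mathbf x+\delta\mathbf u)\mathbf u\big]. \tag{B.1}$$

*Reduction for both bandit algorithms.* Extend each loss to $\mathbb R^d$ as $f_{i,t}\circ\Pi_{\mathcal K}$. In Lemma 1, take $h_{i,t}=\hat f_{i,t}$, $\mathbf z=(1-\xi)\mathbf x^*$ and $D=2R$.

We have $\mathcal C+\delta\mathcal B\subseteq(1-\xi)\mathcal K+\xi\mathcal K=\mathcal K$. Thus all queries are feasible, and on $\mathcal C$ the function $\hat f_{i,t}$ inherits the Lipschitz constant and the convexity or strong convexity of $f_{i,t}$. By (B.1) and the symmetry of $\mathbf u$, both estimators satisfy $\mathbb E[\mathbf g_{i,t}\mid\mathbf X_t]=\nabla\hat f_{i,t}(\mathbf x_{i,t})$. Since $\mathbf z$ is deterministic, (A.1) holds.

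Jensen's inequality and the Lipschitz bound give $f_{i,t}\le\hat f_{i,t}\le f_{i,t}+\delta L_f$ on $\mathcal C$. Convexity gives

$$f_{i,t}(\mathbf z)-f_{i,t}(\mathbf x^*)\le\xi\big(f_{i,t}(\mathbf 0)-f_{i,t}(\mathbf x^*)\big)\le\xi\min\{2C,L_fR\}.$$

Consequently,

$$\mathbb E[\mathsf{Reg}(j,T)]\le H_j+NT\delta\Big(L_f+\frac{\min\{2C,L_fR\}}r\Big). \tag{B.2}$$

*Proofs of Theorems 3 and 4.* For Algorithm 2 we have $\|\mathbf g_{i,t}\|\le dC/\delta$. By (B.1), the same bound holds for $\|\nabla\hat f_{i,t}\|$, so we may take $G=\ell=dC/\delta$. The last term of (B.2) is at most $Nc_2\delta T$. Parts (i) and (ii) of Lemma 1 therefore give (3) and (5).

The right side of (3) is at most $N(c_1\sqrt T/\delta+c_2\delta T)$. At the stated $\delta$ this equals $2N\sqrt{c_1c_2}\,T^{3/4}$, which is (4).

The right side of (5) is at most $N(c_3\Lambda/\delta^2+c_2\delta T)$. At the stated $\delta$ this equals $\frac32Nc_2\delta T=3N(c_2^2c_3T^2\Lambda/4)^{1/3}$, which is (6). $\square$

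## C Proofs of Section 4

*Proofs of Theorems 5 and 6.* For Algorithm 3, Assumption 5 gives $\|\mathbf g_{i,t}\|\le dL_f$ and $\mathcal R_2(j,T)\le\mathsf{Reg}(j,T)+NT\delta L_f$. By (B.2),

$$\mathbb E[\mathcal R_2(j,T)]\le H_j+NT\delta L_f(2+R/r).$$

Take $G=dL_f$ and $\ell=L_f$ in Lemma 1. Part (i) gives $H_j\le NRL_f(3d+4\kappa)\sqrt T$, and $\delta=1/\sqrt T$ yields Theorem 5. Part (ii) gives $H_j\le\frac{NdL_f^2}{2\alpha}(d+2\kappa)\Lambda$, and $\delta=(\ln T)/T$ yields Theorem 6. $\square$

## D A Sharper Dependence on the Network Size

Nothing above depends on this appendix. Logarithmic network factors are familiar from distributed dual averaging [14]. Deriving $L^q$ contraction from a spectral gap by interpolation is also a known device; see [15, Section 4], which credits Nazarov.

**Proposition 1.** *If $N\ge8$, then Lemma 1 holds with $\kappa$ replaced by $e\ln N/(1-\rho)$. Hence so do Theorems 1, 2, 5 and 6 and the bounds (3) and (5).*

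**Proof.** Put $q=\ln N>2$, $\theta=\rho^{2/q}$ and $S_q(\mathbf X)=(\sum_{i<k}\|\mathbf x_i-\mathbf x_k\|^q)^{1/q}$. Write $\mathbf A=\mathbf A_t$. We first show that, for fixed $\mathbf Y$,

$$\mathbb E\,S_q(\mathbf A\mathbf Y)^q\le\theta^qS_q(\mathbf Y)^q. \tag{D.1}$$

Consider the linear map taking $\mathbf M\in\mathbb C^{N\times N}$ to the random matrix $\mathbf A\mathbf W\mathbf A$, where $\mathbf W=(\mathbf M-\mathbf M^\top)/2$. It does not increase the largest modulus of an entry.

Let $\mathbf Q=\mathbf I-\mathbf P$. Antisymmetry gives $\mathbf Q\mathbf W\mathbf Q=\mathbf 0$, so $\mathbf A\mathbf W\mathbf A=\mathbf A\mathbf P\mathbf W\mathbf A+\mathbf Q\mathbf W\mathbf P\mathbf A$, and the two summands are orthogonal. Applying (1) to the columns of $\mathbf P\mathbf W$ and the rows of $\mathbf Q\mathbf W\mathbf P$ gives

$$\mathbb E\|\mathbf A\mathbf W\mathbf A\|^2\le\rho^2\big(\|\mathbf P\mathbf W\|^2+\|\mathbf Q\mathbf W\mathbf P\|^2\big)=\rho^2\|\mathbf W\|^2\le\rho^2\|\mathbf M\|^2.$$

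By the Riesz–Thorin theorem, a linear map with $L^2\to L^2$ norm at most $\rho$ and $L^\infty\to L^\infty$ norm at most $1$ has $L^q\to L^q$ norm at most $\rho^{2/q}$. Taking $\mathbf M=\mathbf y\mathbf 1^\top-\mathbf 1\mathbf y^\top$ proves (D.1) for a single column $\mathbf y$. For general $d$, apply this to $\mathbf y=\mathbf Y\boldsymbol\gamma$ and average over a standard Gaussian vector $\boldsymbol\gamma$, using that $\mathbb E|\langle\mathbf v,\boldsymbol\gamma\rangle|^q$ is a constant multiple of $\|\mathbf v\|^q$.

Now repeat Step 1 of Lemma 1 with $S_q$ and $\theta$ in place of $S$ and $\rho$. We have $S_q(\mathbf G_t)\le2GN^{2/q}$, and Hölder's inequality gives $\sum_i\|\mathbf x_j-\mathbf x_i\|\le N^{1-1/q}S_q(\mathbf X)$. Thus (A.3) holds with $\kappa$ replaced by

$$\frac{2N^{1/q}\theta}{1-\theta}\le\frac{2e}{\ln(1/\theta)}=\frac{e\ln N}{\ln(1/\rho)}\le\frac{e\ln N}{1-\rho}.$$

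Step 2 is unchanged. $\square$
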